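\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Extremality of Poisson statistics and the level-spacing tail\\ in Anderson and Brownian ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the local spectrum of $H_0+V$, where $H_0$ is an arbitrary Hermitian matrix and $V$ is an independent diagonal matrix with i.i.d.\ entries. The density of these entries is continuous, positive and vanishes at infinity. Nothing is assumed about the eigenfunctions, so a mobility edge is allowed. The reference energy is averaged over a diverging number of level spacings; for Gaussian $V$ it may be fixed. We prove that every nonempty local limit, unfolded by its own density, can be coupled with its Palm version so that the two interlace. Level counts are therefore dominated by Poisson counts in convex order: a gap of $s$ mean spacings has probability at most $e^{-s}$, and the number variance is at most $s$. For the critical ultrametric ensemble, a hierarchy of Brownian ensembles, we also prove a lower bound $e^{-Ks}$ at every coupling and energy, so its spacing tail is exponential. Finite-volume bounds are given for the lattice Anderson model and for unitary matrices with random phases.
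\end{abstract}

\maketitle

\section{Introduction}

The level statistics at a localization-delocalization transition is usually described by two numbers. One is the compressibility $\chi$, the slope of the number variance. The other is the exponent $\kappa$ in the tail $P(s)\sim e^{-\kappa s}$ of the spacing distribution. An exponential tail was proposed in \cite{azks,shk}, and the estimate of \cite{azks} gives $\kappa=1/(2\chi)$. A tail of the form $\exp(-As^{2-\gamma})$ was proposed in \cite{akl}. Numerical work on the three-dimensional Anderson model favors the exponential, with $\kappa\approx1.9$ \cite{zk}, and deformed invariant ensembles reproduce this shape \cite{nish}. Sadhukhan and Shukla \cite{ss} use both numbers to look for criticality in Brownian ensembles (BEs), and to compare BEs with Anderson and other multi-parametric Gaussian ensembles. A recent numerical study of the critical spectrum is \cite{jhk}.

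This work rests on the expectation that hopping can only make a spectrum more rigid than a Poisson sequence. Rigorous results identify the local statistics in particular regimes, such as localization \cite{minami}, Brownian perturbations past the equilibration time \cite{lsy}, and, in a recent preprint, finite-volume models at weak disorder \cite{weak}. At a general energy one has the Wegner and Minami estimates and their extensions \cite{wegner,minami,cgk}. These bound the number of levels from above, in terms of the maximum of the disorder density and not the actual level density. The lower bounds of \cite{wegner,hm} concern only the mean. None of them excludes frequent large gaps or a variance above the Poisson value.

Here we prove that Poisson statistics is the extreme case, with the sharp constant and in every phase. Theorem~\ref{main} applies to any Hermitian matrix with an independent i.i.d.\ diagonal potential whose density is continuous, positive and vanishes at infinity. It concerns local limits around a slightly averaged energy, with each sample unfolded by its own density. It states that the spectrum seen from a typical level and the spectrum seen from a typical energy can be coupled so that they interlace. This gives
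\[
\Pb(\hbox{no level in $s$ mean spacings})\le e^{-s},\qquad \Sigma_2(s)\le s,\qquad \kappa\ge1 .
\]
In particular $\kappa=1/(2\chi)$ is impossible in this class when $\chi>1/2$. Theorem~\ref{hier} shows that the tail of the critical ultrametric ensemble \cite{for} is also bounded below by an exponential, which rules out the form of \cite{akl} with $\gamma<1$ for that ensemble. We do not prove such a lower bound for the three-dimensional Anderson model.

The coupling changes the potential at one site so as to put a level at a given energy. Rank-one resampling of this kind underlies the Minami estimate in \cite{cgk} and the description of eigenfunctions in \cite{duc}. The difficulty is that it biases the ensemble, and in a metal the bias does not disappear as the size grows. We remove it by a second choice of weights for the site, justified by a self-averaging property of eigenfunctions (Lemma~\ref{que}). Palm couplings are known for determinantal processes \cite{goldman}, and the passage from such a coupling to convex order is familiar from Stein's method \cite{dlu}.

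Section II defines the ensembles and collects rank-one formulas. Section III states the coupling theorem and derives the bounds on spectral statistics. Section IV proves the eigenfunction estimate and then the theorem. Section V treats the critical hierarchy of BEs. Section VI gives finite-volume bounds for two related ensembles, and section VII lists open questions.

\section{Ensembles and local limits: the definition}

We consider
\begin{equation}
H=H_0+{\rm diag}(V_1,\dots,V_N).
\label{model}
\end{equation}
The Hermitian matrix $H_0$ is real or complex, may be random, and is independent of $V$. The $V_k$ are i.i.d.\ with a density $\rho$ that does not depend on $N$. In sections II--V, $\rho$ is continuous and tends to zero at $\pm\infty$, and we put $\rho_+=\max\rho$. The class contains Anderson models on arbitrary graphs. It also contains Gaussian ensembles with independent entries and diagonal variances bounded below, such as the Poisson $\to$ GOE ensemble of \cite{ss} and power-law random banded matrices.

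We write $\lambda_\alpha,\psi_\alpha$ for the eigenvalues and normalized eigenfunctions, $G(z)=(H-z)^{-1}$, and $\cN_I$ for the number of eigenvalues in $I$. The average over $V_k$ alone is $\E_k$.

\subsubsection{Local limits}

Let $\xi(H,y)=\sum_\alpha\delta_{N(\lambda_\alpha-y)}$. Choose energies $E_N$ and widths $w_N$ with $Nw_N\to\infty$, however slowly. Let $e$ be uniform on $[E_N,E_N+w_N]$ and independent of $H$. A {\it local limit} is a subsequential limit in law of $\xi(H,e)$, in the vague topology.

If $\rho$ has finite Fisher information, as the Gaussian does, shifting all $V_k$ by $w$ changes their law by $O(w\sqrt N)$ in total variation. Taking $w_N=N^{-3/4}$ shows that the limits of $\xi(H,E_N)$, with no energy average, are then local limits too.

We assume one of the following:
\begin{itemize}
\item[(A)] $\rho(v)>0$ for all real $v$;
\item[(B)] $N^{-1}\sum_k\E\min\{1,\im G_{kk}(e+i/N)\}\to0$.
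\end{itemize}
Condition (A) says nothing about $H_0$ or the energy. Condition (B) allows compactly supported disorder. It says that the typical local density of states vanishes, as is expected at a critical point.

\subsubsection{Rank-one formulas}

For $z$ in the upper half plane $\Hp$, let $P_z(v)=\pi^{-1}\im(v-z)^{-1}$ and $\rho(z)=\int\rho P_z$. This extension of $\rho$ is continuous on $\overline\Hp\cup\{\infty\}$. Let $H^{(k)}$ be $H$ with site $k$ removed, and let $h_k$ be the off-diagonal part of column $k$. Then
\begin{equation}
G_{kk}(z)=\frac1{V_k-\zeta_k(z)},\qquad
\zeta_k(z)=z-(H_0)_{kk}+\langle h_k,(H^{(k)}-z)^{-1}h_k\rangle .
\label{schur}
\end{equation}
The function $\zeta_k$ does not depend on $V_k$. It is real rational and maps $\Hp$ into $\Hp$. Composing it with bounded harmonic functions gives
\begin{equation}
\int f(\zeta_k(y))P_z(y)\,dy=\int f(v)P_{\zeta_k(z)}(v)\,dv
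\label{push}
\end{equation}
for bounded measurable $f$.

Let $H^{k,y}$ be $H$ with $V_k$ replaced by $\zeta_k(y)$. The eigenvalues of $H$ that carry weight at $k$ solve $\zeta_k(y)=V_k$, and the weight is $1/\zeta_k'(y)$. Changing variables from $V_k$ to $y$ gives the spectral averaging formula
\begin{equation}
\E\sum_\alpha|\psi_\alpha(k)|^2F(H,\lambda_\alpha)=\E\int\rho(\zeta_k(y))\,F(H^{k,y},y)\,dy .
\label{avg}
\end{equation}
A rank-one perturbation changes the number of eigenvalues in an interval by at most one. Summing (\ref{avg}) over $k$ therefore gives, as in \cite{cgk},
\begin{equation}
\E\,\cN_I\le\rho_+N|I|,\qquad \E\,\cN_I(\cN_I-1)\le(\rho_+N|I|)^2 .
\label{wm}
\end{equation}
So local limits exist and have no multiple points. They are stationary because $Nw_N\to\infty$.

With $\eta=\im z$, the Ward identity and (\ref{schur}) give
\begin{equation}
\sum_j|G_{jk}|^2=\sum_j|G_{kj}|^2=\frac{\im G_{kk}}{\eta}=\frac{|G_{kk}|^2\im\zeta_k}{\eta},
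\qquad \E_k\im G_{kk}=\pi\rho(\zeta_k)\le\pi\rho_+ .
\label{ward}
\end{equation}
The ratios $u_j=G_{jk}/G_{kk}$ and $u_j'=G_{kj}/G_{kk}$ do not depend on $V_k$, and neither does $G_{jj}-u_ju_j'G_{kk}$. As $V_k$ runs over $\R\cup\{\infty\}$, the entry $G_{jj}$ thus runs once around a circle of diameter $d_{jk}=|u_ju_j'|/\im\zeta_k$. By (\ref{ward}) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_jd_{jk}(z)\le1/\eta .
\label{diam}
\end{equation}

\section{Universal bounds on spectral statistics}

The Palm version $\xi^0$ of a stationary point process $\xi$ of intensity $c>0$ is the process seen from a typical point. It has a point at the origin and is defined by
\begin{equation}
\E\sum_{t\in\xi}f(t)F(\theta_t\xi)=c\,\E F(\xi^0)\int f ,
\label{palm}
\end{equation}
where $\theta_t$ translates $t$ to the origin. The density $\nu=\lim_{r\to\infty}\xi(0,r]/r$ of a sample exists by the ergodic theorem and may be random.

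\begin{theorem}\label{main}
Let $\xi$ be a local limit of {\rm(\ref{model})}, where $\rho$ is continuous and vanishes at infinity, and {\rm(A)} or {\rm(B)} holds. If $\nu=0$ then $\xi$ is empty. For almost every positive value of $\nu$, the conditional law of $\xi$ given $\nu$ can be coupled with its Palm version so that
\begin{equation}
|\xi(I)-\xi^0(I)|\le1\quad\hbox{for every bounded interval }I.
\label{inter}
\end{equation}
\end{theorem}

The proof is in section IV. To state its consequences, condition on $\nu>0$ and rescale to unit density. Let $\cE(s)=\Pb(\xi(0,s]=0)$ be the gap probability and $\Sigma_2(s)$ the variance of $\xi(0,s]$. Let $S$ be the nearest-neighbor spacing, that is, the first positive point of $\xi^0$. Let $\Pi_s$ be a Poisson variable of mean $s$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, after this unfolding:
\begin{itemize}
\item[\rm(i)] $\E\Psi(\xi(0,s])\le\E\Psi(\Pi_s)$ for every convex $\Psi$ and every $s>0$.
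\item[\rm(ii)] $\cE(s)\le e^{-s}$, and $\cE(s)\le\Pb(S>s)\le e^{1-s}$, and $\E S^n\le n!$ for $n=1,2,\dots$
\item[\rm(iii)] $\Sigma_2(s)\le s$, with equality for all $s$ only for the Poisson process.
\end{itemize}
\end{corollary}

\pf The process $\xi^0$ has a point at the origin and $\xi$ almost surely does not. Applying (\ref{inter}) to $[0,s]$ and $(0,s]$ gives
\begin{equation}
0\le\xi(0,s]-\xi^0(0,s]\le1 ,
\label{dom}
\end{equation}
and the same holds on the negative half-line.

(i) Put $\nabla\Psi(n)=\Psi(n+1)-\Psi(n)$. The difference $\Psi(\xi(0,s])-\Psi(0)$ is the sum of $\nabla\Psi(\xi(t,s])$ over the points $t\in(0,s]$. Hence (\ref{palm}) gives
\begin{equation}
\E\Psi(\xi(0,s])=\Psi(0)+\int_0^s\E\,\nabla\Psi(\xi^0(0,t])\,dt .
\label{pk}
\end{equation}
Let $\Psi$ be bounded and convex on the nonnegative integers, and put $\Psi_t(n)=\E\Psi(n+\Pi_t)$. Then $\Psi_t$ is convex and $\partial_t\Psi_t=\nabla\Psi_t$. By (\ref{dom}) and (\ref{pk}), for almost every $t<s$,
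\[
\frac{d}{dt}\E\Psi_{s-t}(\xi(0,t])=\E\big[\nabla\Psi_{s-t}(\xi^0(0,t])-\nabla\Psi_{s-t}(\xi(0,t])\big]\le0 .
\]
This proves (i) for $\Psi(n)=(j-n)_+$. The two means are equal, so it holds for $(n-j)_+$ and hence for every convex $\Psi$.

(ii) The choice $\Psi(n)=(1-n)_+$ gives $\cE(s)\le e^{-s}$, and (\ref{pk}) gives $\cE(s)=\int_s^\infty\Pb(S>t)\,dt$. Thus $\Pb(S>s)\le\cE(s-1)$ for $s\ge1$. Also $\E S=1$, and $\E S^n=n(n-1)\int_0^\infty s^{n-2}\cE(s)\,ds\le n!$ for $n\ge2$. The inequality $\cE(s)\le\Pb(S>s)$ follows from (\ref{dom}).

(iii) Formula (\ref{pk}) with $\Psi(n)=n^2$ gives
\begin{equation}
\Sigma_2(s)=\int_0^s\chi(t)\,dt,\qquad\chi(t)=1-2\,\Pb\big(\xi(0,t]\ne\xi^0(0,t]\big).
\label{chi}
\end{equation}
If $\Sigma_2(s)=s$ for all $s$, then $\xi$ and $\xi^0$ agree on the positive half-line. The reflected argument treats the negative half-line. So $\xi^0=\xi+\delta_0$. A stationary process with this Palm version is Poisson, by the Mecke--Slivnyak theorem \cite{lp}.
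\epf

The case $H_0=0$ gives equality in (i), so the bounds on $\cE$ and $\Sigma_2$ are sharp. The function $\chi(t)$ in (\ref{chi}) is the finite-range compressibility used in \cite{ss}; it never exceeds one. For the tail exponent we obtain
\[
\kappa:=\liminf_{s\to\infty}\,-s^{-1}\ln\Pb(S>s)\ \ge\ 1 .
\]
A fitted rate below one, such as the value $0.66$ that \cite{ss} relates to $\chi\approx0.75$, therefore cannot be the asymptotic exponent.

\section{Eigenfunction statistics and the coupling}

Formula (\ref{avg}) describes the spectrum seen from a level as a rank-one perturbation of a sample of $H$, taken with the weight $\rho(\zeta_k(y))$. In a metal this weight fluctuates on the scale of one spacing. We shall replace it by a weight that varies slowly. This amounts to choosing the site $k$ with modified probabilities, and the task is to show that these still sum to one for a typical eigenfunction.

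Throughout the section we work along the subsequence that defines $\xi$, and we pass to further subsequences freely.

\subsubsection{Two energy scales}

For an integer $R\ge2$ put
\[
\eta_1=R^2/N,\qquad\eta_2=R/N,\qquad z_1=e+i\eta_1,\qquad z_2=x+i\eta_2,\qquad\omega_k=\zeta_k(z_1).
\]
Given $e$, the point $x$ has density $P_{z_1-i\eta_2}$ and is independent of $H$. For a bounded analytic function on $\im z\ge\eta_2$, the average over $x$ of its value at $z_2$ is its value at $z_1$. Let $\gamma(\zeta)=(\zeta-i)/(\zeta+i)$. The next lemma is a finite-size form of the existence of a limit at $i\infty$ for stationary Herglotz functions \cite{aw}.

\begin{lemma}\label{scales}
Along a subsequence, for every $R=R_N$ that tends to infinity slowly enough,
\[
\frac1N\sum_k\E\,|\gamma(\zeta_k(z_2))-\gamma(\omega_k)|^2\to0 .
\]
\end{lemma}

\pf Put $m_N(R)=N^{-1}\sum_k\E|\gamma(\zeta_k(e+iR/N))|^2\in[0,1]$. Pass to a subsequence on which $m_N(R)\to m(R)$ for every integer $R$.

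First take heights $R/N<R'/N$ with $R,R'$ fixed. The law of $x$ is then within $o(1)$ of that of $e$ in total variation. By the mean value property, the mean square difference equals $m_N(R)-m_N(R')+o(1)$. So $m$ is nonincreasing and bounded, and $m(R)-m(R^2)\to0$ as $R\to\infty$. A diagonal argument completes the proof.
\epf

We fix such a sequence, with $\eta_1\to0$ and $\eta_1/w_N\to0$.

\subsubsection{Self-averaging of eigenfunctions}

\begin{lemma}\label{que}
Let $a(v,\omega)$ be real, continuous and compactly supported in $\R\times\Hp$, with
\begin{equation}
\int a(v,\omega)\rho(v)P_\omega(v)\,dv=0\quad\hbox{for all }\omega\in\Hp .
\label{center}
\end{equation}
Put $a_k=a(V_k,\omega_k)$ and $A={\rm diag}(a_k)$. Then
\[
\frac1N\,\E\sum_\alpha P_{z_1}(\lambda_\alpha)\,\langle\psi_\alpha,A\psi_\alpha\rangle^2\to0 .
\]
\end{lemma}

\pf We may assume $|a|\le1$. Let $\mathcal K\subset\Hp$ be a compact set such that $a(v,\omega)=0$ for $\omega\notin\mathcal K$. Write $G=G(z_2)$.

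{\it Reduction to two resolvents.} This step is the usual route to eigenstate thermalization \cite{ces}. Keeping only the diagonal terms gives
\[
\Tr(A\im G\,A\im G)\ge\pi^2\sum_\alpha P_{z_2}(\lambda_\alpha)^2\langle\psi_\alpha,A\psi_\alpha\rangle^2 .
\]
The average over $x$ of $P_{z_2}(\lambda)^2$ is at least $cP_{z_1}(\lambda)/\eta_2$, as one sees by restricting to $|x-\lambda|\le\eta_2$. Moreover
\[
2\Tr(A\im G\,A\im G)=\Tr(AGAG^*)-{\rm Re}\Tr(AGAG).
\]
Since $A$ does not depend on $x$, the last trace averages to $\Tr(AG(z_1)AG(z_1))$. By (\ref{ward}) its expected modulus is $O(N/\eta_1)=o(N/\eta_2)$. It remains to prove
\begin{equation}
\E\sum_{j,k}a_ja_k|G_{jk}|^2=o(N/\eta_2).
\label{goal}
\end{equation}

{\it Sites influenced by $V_k$.} Fix $\epsilon>0$. We have $a_j=a(V_j,V_j-1/g)$ with $g=G_{jj}(z_1)$, and this is a uniformly continuous function of $(V_j,g)\in\R\times\Hp$. Choose $\tau>0$ so that changing $g$ by at most $\tau$ changes it by at most $\epsilon$. Put
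\[
J_k=\{k\}\cup\{j:d_{jk}(z_1)>\tau\}.
\]
This set does not depend on $V_k$, and $|J_k|\le1+1/(\tau\eta_1)$ by (\ref{diam}). For $j\notin J_k$, let $a_j^k$ be the value of $a_j$ at $V_k=0$. Then $|a_j-a_j^k|\le\epsilon$.

{\it Terms with $j\notin J_k$.} By (\ref{ward}), replacing $a_j$ by $a_j^k$ changes their expected sum by at most $\pi\rho_+\epsilon N/\eta_2$. After the replacement, write $|G_{jk}|^2=|u_j|^2|G_{kk}|^2$. Only the factor $a_k|G_{kk}|^2$ depends on $V_k$, and $\sum_j|u_j|^2=\im\zeta_k(z_2)/\eta_2$. Hence
\[
\Big|\E_k\sum_{j\notin J_k}a_j^ka_k|G_{jk}|^2\Big|
\le\frac{\pi}{\eta_2}\Big|\int a(v,\omega_k)\rho(v)P_{\zeta_k(z_2)}(v)\,dv\Big| .
\]
The integral is a bounded continuous function of $(\omega_k,\zeta_k(z_2))$. It vanishes if $\omega_k\notin\mathcal K$, and by (\ref{center}) it vanishes when the two arguments agree. By Lemma~\ref{scales}, the expected sum over $k$ is $o(N/\eta_2)$.

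{\it Terms with $j\in J_k$.} Choose $L$ with $\im\omega\ge2/L$ on $\mathcal K$. Call a site $j$ exceptional if $\omega_j\in\mathcal K$ and $\im\zeta_j(z_2)<1/L$. This event does not depend on $V_j$, and the expected number of exceptional sites is $o(N)$ by Lemma~\ref{scales}. By (\ref{ward}), all pairs containing an exceptional site contribute $o(N/\eta_2)$.

For any other pair with $a_ja_k\ne0$ we have $|G_{jj}|,|G_{kk}|\le L$. Positivity of $\im G$ gives $|G_{jk}-\overline{G_{kj}}|\le2L$, and therefore
\[
|G_{jk}|^2\le2|G_{jk}G_{kj}|+4L^2 .
\]
Now $|G_{jk}G_{kj}|=|\partial G_{jj}/\partial V_k|$ is the speed at which $G_{jj}$ runs around its circle. The part of a circle inside a disc of radius $L$ has length at most $2\pi L$. Consequently
\[
\E_k\big[\,|G_{jk}G_{kj}|\;{\bf 1}(|G_{jj}|\le L)\big]\le2\pi L\rho_+ .
\]
These pairs contribute at most $CN(1+1/(\tau\eta_1))=o(N/\eta_2)$. Since $\epsilon$ was arbitrary, (\ref{goal}) follows.
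\epf

\subsubsection{Proof of Theorem~\ref{main}}

{\it Step 1: replacing the weight.} Given $e$, let $y$ have density $P_{z_1}$ and be independent of $H$. We claim that, uniformly over measurable $F$ with $|F|\le1$, which may also depend on $e$,
\begin{equation}
\frac1N\E\sum_\alpha P_{z_1}(\lambda_\alpha)F(H,\lambda_\alpha)
=\frac1N\sum_k\E\big[\rho(\omega_k)F(H^{k,y},y)\big]+o(1).
\label{key}
\end{equation}
Put $D(\omega)=\int|\rho(v)-\rho(\omega)|P_\omega(v)\,dv$. Since $\rho$ is continuous on $\R\cup\{\infty\}$, the set $\{D\ge\epsilon\}$ is a compact subset of $\Hp$ for each $\epsilon>0$.

Assume (A) and fix $\epsilon\in(0,1)$. Take a continuous, compactly supported $\phi:\Hp\to[0,1]$ equal to one on $\{D\ge\epsilon\}$. Take a continuous, compactly supported $q:\R\to[0,1]$ with $\int(1-q)P_\omega\le\epsilon$ on the support of $\phi$. Define
\[
\bar\rho(\omega)=\frac{\int q\rho P_\omega}{\int qP_\omega},\qquad
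a(v,\omega)=\phi(\omega)\,q(v)\,\frac{\bar\rho(\omega)-\rho(v)}{\rho(v)} .
\]
By (A) this function satisfies the hypotheses of Lemma~\ref{que}. On the support of $\phi$ we have $|\bar\rho(\omega)-\rho(\omega)|\le\rho_+\epsilon$. Also
\[
\rho(v)(1+a)-\rho(\omega)=(1-\phi q)(\rho(v)-\rho(\omega))+\phi q\,(\bar\rho(\omega)-\rho(\omega)).
\]
Thus, for every $\omega\in\Hp$,
\begin{equation}
\int|\rho(v)(1+a(v,\omega))-\rho(\omega)|\,P_\omega(v)\,dv\le(1+2\rho_+)\epsilon .
\label{flat}
\end{equation}
Apply (\ref{avg}) with the extra factor $(1+a_k)P_{z_1}$ and sum over $k$. Since $\omega_k$ does not depend on $V_k$,
\begin{align*}
&\frac1N\E\sum_\alpha P_{z_1}(\lambda_\alpha)\big(1+\langle\psi_\alpha,A\psi_\alpha\rangle\big)F(H,\lambda_\alpha)\\
&\qquad=\frac1N\sum_k\E\big[\rho(\zeta_k(y))\big(1+a(\zeta_k(y),\omega_k)\big)F(H^{k,y},y)\big].
\end{align*}
On the left, the term containing $A$ is $o(1)$ by Lemma~\ref{que}, (\ref{ward}) and Cauchy--Schwarz. The right side is within $(1+2\rho_+)\epsilon$ of the sum on the right of (\ref{key}), by (\ref{push}) and (\ref{flat}). Letting $\epsilon\to0$ proves (\ref{key}).

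Assume (B) instead. Since $\im G_{kk}(z_1)\le R^2\im G_{kk}(e+i/N)$, we may let $R$ grow so slowly that (B) holds at $z_1$. As $V_k$ is independent of $\omega_k$, (\ref{schur}) shows that the expected fraction of the $\omega_k$ in any compact subset of $\Hp$ tends to zero. The argument above with $a=0$ then has error at most $N^{-1}\sum_k\E D(\omega_k)\to0$.

{\it Step 2: the total weight is stable.} Put $\nu_N(H)=N^{-1}\sum_j\rho(\omega_j)$. Given $\epsilon$ and $L$, there is $\tau>0$ such that $\rho(v-1/g)$ changes by at most $\epsilon$ when $|v|\le L$ and $g\in\Hp$ changes by at most $\tau$. By (\ref{diam}), any change of a single $V_k$ changes $\nu_N$ by at most
\[
\epsilon+\frac{\rho_+}{N}\Big(1+\#\{j:|V_j|>L\}+\frac1{\tau\eta_1}\Big).
\]
Since $N\eta_1\to\infty$, the supremum of this change over $k$ and over the new value of $V_k$ tends to zero in probability.

{\it Step 3: the limit.} The law of $y$ is within $o(1)$ of that of $e$ in total variation. So along a subsequence $(\xi(H,y),\nu_N(H))$ converges in law to a pair $(\xi,\tilde\nu)$. Shifting $y$ by $t/N$ changes its law given $e$ by $o(1)$. Hence $\xi$ is stationary conditionally on $\tilde\nu$.

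Choose $k$ uniformly, attach the weight $\rho(\omega_k)$, and let $Q_N$ be the resulting finite measure for
\[
\big(\xi(H,y),\ \nu_N(H),\ \xi(H^{k,y},y),\ \nu_N(H^{k,y})\big).
\]
The two point configurations satisfy (\ref{inter}), because the matrices differ by rank at most one. So $Q_N$ is tight by (\ref{wm}). Let $Q$ be a limit. Property (\ref{inter}) is closed under vague convergence and holds under $Q$. By Step 2 the second and fourth coordinates agree under $Q$.

The first two coordinates of $Q$ have the law of $(\xi,\tilde\nu)$ weighted by $\tilde\nu$. To identify the last two, take a continuous, compactly supported $f\ge0$ with $\int f=1$. Uniformly in $\lambda$,
\[
\int f(N(\lambda-y))P_{z_1}(y)\,dy=(1+o(1))\,P_{z_1}(\lambda)/N .
\]
Together with (\ref{key}), this shows that the integral of a bounded continuous $F$ against the last two coordinates of $Q$ is
\[
\E\sum_{t\in\xi}f(t)F(\theta_t\xi,\tilde\nu).
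\]
The uniform integrability needed to pass to the limit comes from (\ref{wm}).

Taking $F$ to depend only on $\tilde\nu$ shows that, given $\tilde\nu$, the process $\xi$ has intensity $\tilde\nu$. In particular it is empty when $\tilde\nu=0$. By (\ref{palm}), conditioning $Q$ on a positive value of $\tilde\nu$ gives an interlacing coupling of $\xi$ with its Palm version. The proof of (\ref{chi}) then bounds the conditional variance of $\xi(0,r]$ by $\tilde\nu r$. Hence $\tilde\nu=\nu$.
\epf

\section{Critical hierarchy of Brownian ensembles: an exponential tail}

Let $W_n(t)$ be a real symmetric $n\times n$ Brownian matrix, with variance $t$ off the diagonal and $2t$ on it. Fix $b>0$. Let $H_1$ be a standard Gaussian variable, and for $n=2,4,8,\dots$ put
\begin{equation}
H_n=(H_{n/2}\oplus H_{n/2}')+W_n(t_n),\qquad t_n=b^2/n^2,
\label{ultra}
\end{equation}
where $H'_{n/2}$ is a copy of $H_{n/2}$ and the three matrices are independent. Each step is a BE whose perturbation is of the order of the mean spacing, which is the criticality condition of \cite{ss}. The result is the critical ultrametric ensemble \cite{for}, in the real form of \cite{vsw}. The latter work proves Poisson statistics when the couplings decay with any faster power of $n$. The ensemble has the form (\ref{model}) with Gaussian $\rho$.

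\begin{theorem}\label{hier}
Fix $b>0$ and $E\in\R$. There are $c,K>0$ such that every subsequential limit of $\xi(H_N,E)$ has a nonrandom density $\nu\ge c$ and, after rescaling to unit density,
\[
e^{-Ks}\le\cE(s)\le e^{-s},\qquad e^{-Ks}\le\Pb(S>s)\le e^{1-s}\qquad(s\ge0).
\]
\end{theorem}

For the lower bound we open a gap in each block that has a bounded number of levels in the window. The cost is a constant per block. We then show that the later steps of (\ref{ultra}) keep most of the gap open.

\subsubsection{Evolution of the resolvent}

For a fixed real symmetric $X$, let $G=(X+W_n(t)-z)^{-1}$ and $T_p=\Tr G^p$. It\^o's formula gives, as in \cite{vsw},
\begin{align}
dT_1&=(T_1T_2+T_3)\,dt-\Tr(G^2dW_n),\nonumber\\
dT_2&=(T_2^2+2T_1T_3+3T_4)\,dt-2\Tr(G^3dW_n).
\label{ito}
\end{align}
The quadratic variation of $\Tr(G^pdW_n)$ is $2\Tr|G|^{2p}dt$. For $\im z=\eta>0$ and $p\ge2$ we have
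\begin{equation}
\Tr|G|^p\le\eta^{1-p}\im T_1 .
\label{trp}
\end{equation}

\begin{lemma}\label{mom}
For an $n\times n$ matrix of the form {\rm(\ref{model})} with standard Gaussian $V_k$, one has $\E|\Tr G(z)|^2\le Cn^2$ whenever $n\im z\ge1$, with an absolute constant $C$.
\end{lemma}

\pf Put $T=\Tr G$ and $T^{(k)}=\Tr(H^{(k)}-z)^{-1}$. Then $T=T^{(k)}+\zeta_k'G_{kk}$ and $|\zeta_k'|\le\im\zeta_k/\eta$. So $|T-T^{(k)}|\le1/\eta$ and $|G_{kk}(T-T^{(k)})|\le\im G_{kk}/\eta$. The Stieltjes transform of the Gaussian density is bounded, so $|\E_kG_{kk}|\le C$. Therefore $\E|T|^2=\sum_k\E\,G_{kk}\overline T\le Cn(\E|T|+1/\eta)$, which implies the claim.
\epf

Fix $\delta>0$. Call an $n\times n$ matrix $X$ {\it $(g,L)$-good} if it has no eigenvalue in $[E-g\delta,E+g\delta]$ and $|\Tr(X-E-i\delta)^{-1}|\le Ln$. A direct sum of $(g,L)$-good matrices is $(g,L)$-good.

\begin{lemma}\label{keep}
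Given $b$ and $L_1\ge1$, there is $M_0$ with the following property. Let $m=n\delta\ge M_0$ and $\vartheta=m^{-1/8}$. If $X$ is $(g,L)$-good with $1\le g\le3$ and $L\le L_1$, then $X+W_n(t_n)$ is $(g-\vartheta,L+\vartheta)$-good with probability at least $1/2$.
\end{lemma}

\pf Put $z=E+i\delta$ and $y_\pm=E\pm(g-\vartheta)\delta$. Every eigenvalue $\lambda$ of $X$ satisfies $|\lambda-z|\le5|\lambda-y_\pm|/\vartheta$. At time zero this gives
\[
|T_1(y_\pm)|\le r_1:=21L_1n/\vartheta,\qquad T_2(y_\pm)\le r_2:=25L_1n/(\vartheta^2\delta).
\]
Stop the flow when one of $T_1(y_\pm)$ has moved by $r_1$, one of $T_2(y_\pm)$ by $r_2$, or $T_1(z)$ by $\vartheta n$.

At the real points $y_\pm$ we have $\Tr|G|^p\le T_2^{p/2}$ for $p\ge2$. Also $\sqrt{r_2}=O(r_1)$. Divide each of the four real-energy processes by its threshold. By (\ref{ito}), up to the stopping time or $t_n$, its total drift and its quadratic variation are
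\[
O\big(t_nr_2+t_nr_1\sqrt{r_2}\big)=O(\vartheta^{-2}m^{-1/2})=O(m^{-1/4}).
\]
By (\ref{trp}), the corresponding bounds for $T_1(z)/(\vartheta n)$ are $O(1/(\vartheta m))$ and $O(1/(\vartheta^2m^3))$. Doob's inequality shows that the flow stops by time $t_n$ with probability $O(m^{-1/4})$. If it does not stop, $T_2(y_\pm)$ stays finite, so no eigenvalue reaches $y_\pm$.
\epf

\subsubsection{Proof of Theorem~\ref{hier}}

{\it Opening a gap.} By Lemma~\ref{mom} there is an absolute constant $L_0$ such that $|\Tr G(E+i\delta)|\le L_0n$ with probability at least $1/2$ when $n\delta\ge1$. Put $L_1=21L_0+1$. Choose $M\ge\max(M_0,2)$ so that $\sum_{j\ge0}(2^jM)^{-1/8}\le1$. Let $\delta\le1$, and let $n_0$ be the smallest power of two with $n_0\delta\ge M$.

Write $H_{n_0}=X+W_{n_0}(t_{n_0})$, and condition on an $X$ that satisfies the trace bound. It has at most $10L_0n_0\delta$ eigenvalues within $3\delta$ of $E$. Move them to $E+4\delta$, keeping the eigenvectors, and call the result $X+\Delta$. This matrix is $(3,21L_0)$-good, and
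\[
\Tr\Delta^2/t_{n_0}\le490\,L_0(2M)^3/b^2 .
\]
By Lemma~\ref{keep}, $X+\Delta+W_{n_0}(t_{n_0})$ is good, with the parameters given there, with probability at least $1/2$. The density of $\Delta+W_{n_0}(t_{n_0})$ with respect to $W_{n_0}(t_{n_0})$ has second moment $\exp(\Tr\Delta^2/2t_{n_0})$. By Cauchy--Schwarz, $H_{n_0}$ is good with probability at least some $p_0>0$ that depends only on $b$.

Now apply Lemma~\ref{keep} at each later step of (\ref{ultra}). By the choice of $M$, the parameters stay in the range $g\ge2$, $L\le L_1$. The probabilities of being good at size $2^jn_0$ satisfy $p_{j+1}\ge p_j^2/2$, so $p_j\ge(p_0/2)^{2^j}$. Hence, whenever $N\delta\ge M$,
\begin{equation}
\Pb\big(H_N\hbox{ has no eigenvalue in }[E-2\delta,E+2\delta]\big)\ge(p_0/2)^{N/n_0}\ge e^{-CN\delta}.
\label{low}
\end{equation}

{\it The density is nonrandom.} Put $\eta=4^j/N$ and $T=\Tr(H_N-E-i\eta)^{-1}$. Let $\tilde T$ be the same trace with the last $j$ levels of (\ref{ultra}) omitted. By (\ref{ito}), (\ref{trp}) and Lemma~\ref{mom}, the perturbation of one block of size $n\ge1/\eta$ changes its trace by at most $C/\eta$ in mean. Fewer than $2^j$ perturbations are omitted, so $\E|T-\tilde T|\le CN2^{-j}$.

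The variable $\tilde T$ is a sum of $2^j$ independent terms, and its variance is at most $CN^22^{-j}$ by Lemma~\ref{mom}. Thus $\im T/(\pi N)$ is within $C2^{-j/2}$ of its mean in $L^1$. As $N\to\infty$ it converges in law to $\int P_{i4^j}\,d\xi$, the tails being controlled by (\ref{wm}). As $j\to\infty$ this integral tends to $\nu$ in $L^1$. So $\nu$ is constant.

{\it The density is positive.} By (\ref{ward}), the mean of $\im T/(\pi N)$ is $N^{-1}\sum_k\E\rho(\zeta_k(z))$ with $z=E+i\eta$. It suffices to show that $\zeta_k(z)$ is tight, uniformly in $N$, $k$ and $\eta\le1$. We use a weak-type estimate in the manner of \cite{aenss}: the Stieltjes transform of a positive measure of mass $\mu$ exceeds $t$ in modulus on a subset of $\R$ of length at most $C\mu/t$.

Put $\sigma_l=2^{-3r/4}$ if site $l$ first shares a block with $k$ at size $2^r$. There are $2^{r-1}$ such sites, and $\E\,h_k(l)^2\le\frac43b^24^{-r}$ for each of them. So $\sum_l\sigma_l^2$ and $\E\sum_lh_k(l)^2/\sigma_l$ are bounded uniformly in $N$.

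Decompose $(V_l)_{l\ne k}=V^\perp-u\sigma$ with $V^\perp$ orthogonal to $\sigma$. The Gaussian variable $u$ is independent of $V^\perp$ and $H_0$, and its density is bounded uniformly in $N$. As a function of $u$, the quantity $\langle h_k,(H^{(k)}-z)^{-1}h_k\rangle$ maps $\Hp$ into $\Hp$ and behaves like $-u^{-1}\sum_lh_k(l)^2/\sigma_l$ at infinity. It is therefore the Stieltjes transform of a measure of mass $\sum_lh_k(l)^2/\sigma_l$. Its modulus exceeds $t$ with probability at most $C/t$. The variance of $(H_0)_{kk}$ is bounded too. So $\zeta_k(z)$ is tight and $\nu\ge c$.

{\it End of the proof.} The upper bounds are Corollary~\ref{cor}. Letting $N\to\infty$ in (\ref{low}), with $N\delta$ fixed, gives $\cE(s)\ge e^{-Ks}$ for large $s$. Since $\cE$ is nonincreasing and $\cE(s)\ge1-s$, this holds for all $s$ after increasing $K$. Finally $\Pb(S>s)\ge\cE(s)$.
\epf

\section{Connection with other ensembles}

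Theorem~\ref{main} concerns the limit $N\to\infty$. For two related ensembles one can obtain bounds at finite size and on all energy scales. The method is to build the energy window by shifting the disorder in one small region at a time.

\subsubsection{The Anderson model on a lattice}

Let $H_0$ be the adjacency matrix of a cube in $\mathbb Z^d$ with $N$ sites, with free or periodic boundary conditions. Here $\rho$ need not be continuous. For the usual box distribution, the following result covers the whole interior of the infinite-volume spectrum at every disorder strength.

\begin{theorem}\label{latt}
Suppose $\rho\ge\rho_->0$ on an interval $[v_-,v_+]$ of positive length. Let $J$ be a compact subinterval of $(v_--2d,\,v_++2d)$. There is $c>0$ such that, for all large $N$ and all intervals $I\subset J$,
\[
\E\,e^{-\cN_I}\le e^{-cN|I|}.
\]
\end{theorem}

\pf We first bound the mean contribution of one block from below, following the idea of \cite{wegner,hm}. The integrated density of states $n_*$ of the infinite lattice without disorder is continuous, and it is strictly increasing on $[-2d,2d]$. For small $\epsilon>0$ the difference $n_*(E-v_--2\epsilon)-n_*(E-v_++2\epsilon)$ is therefore bounded below by a positive constant on $J$. After adjusting $c$, it suffices to treat $I=(E-\delta,E]$ with $\delta\le\epsilon$.

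Let $h(V)$ count the eigenvalues above $E$. It is nondecreasing in each $V_k$, and $\cN_I=h(V+\delta{\bf 1})-h(V)$. Decoupling a subcube $B$ of side $\ell$ is a perturbation of rank $O(\ell^{d-1})$. We can thus fix $\ell$ so large that raising the potential on $B$ from the constant $v_-+2\epsilon$ to the constant $v_+-2\epsilon$ increases $h$ by at least one, whatever the potential outside $B$.

Fix the outside potential and put $D=h(V+\delta{\bf 1}_B)-h(V)$, so that $0\le D\le|B|$. Write $V_B=u+t{\bf 1}$ with $u\in\{0\}\times[0,\epsilon]^{|B|-1}$ and $t\in[v_-,v_+-\epsilon]$. For each $u$,
\[
\int D\,dt=\int_0^\delta\big[h(u+(v_+-\epsilon+t){\bf 1})-h(u+(v_-+t){\bf 1})\big]\,dt\ge\delta .
\]
Hence $D\ge1$ with conditional probability at least $c_1\delta$, where $c_1=\rho_-^{|B|}\epsilon^{|B|-1}/|B|$.

Take disjoint subcubes $B_1,\dots,B_m$ with $m\ge N/(2\ell)^d$, and put
\[
Z_j=h(V+\delta{\bf 1}_{B_1\cup\dots\cup B_j})-h(V).
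\]
Condition on the potential outside $B=B_{j+1}$. Then $Z_j$ varies by at most $2|B|$. The increment $Z_{j+1}-Z_j$ is nonnegative, and it is positive with probability at least $c_1\delta$. Therefore
\[
\E\,e^{-Z_{j+1}}\le\big(1-(1-e^{-1})e^{-2|B|}c_1\delta\big)\,\E\,e^{-Z_j}.
\]
Iterate, using $Z_0=0$ and $Z_m\le\cN_I$.
\epf

It follows that $\Pb(\cN_I\le cN|I|/2)\le e^{-cN|I|/2}$. By a union bound, the largest gap in $J$ is $O(\ln N/N)$ with probability tending to one. Every local limit taken in the interior of $J$ has $\nu\ge c$ almost surely. So for Gaussian disorder on $\mathbb Z^d$ the empty case of Theorem~\ref{main} occurs at no fixed energy.

\subsubsection{Unitary matrices with random phases}

Let $U={\rm diag}(e^{2\pi i\varphi_k})\,U_0$, where the $\varphi_k$ are independent and uniform on $[0,1)$, and $U_0$ is any independent $N\times N$ unitary matrix. The Chalker--Coddington network \cite{cc} is an example. In this class the sharp comparison holds at every size.

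\begin{theorem}\label{unit}
Let $Z$ be the number of eigenvalues of $U$ in a fixed arc of length $2\pi p$. For every convex $\Psi$,
\[
\E\Psi(Z)\le\E\Psi({\rm Bin}(N,p)).
\]
In particular $\Pb(Z=0)\le(1-p)^N$ and ${\rm Var}\,Z\le Np(1-p)$. Equality holds for diagonal $U_0$.
\end{theorem}

\pf Fix $U_0$. For $\varphi\in\R^N$ write the eigenvalues as $e^{2\pi i\theta_\alpha}$ with $\theta_\alpha\in[0,1)$. The function
\[
h(\varphi)=\sum_k\varphi_k+\frac{\arg\det U_0}{2\pi}-\sum_\alpha\theta_\alpha
\]
takes integer values. The eigenvalues move counterclockwise when $\varphi_k$ increases, so $h$ is nondecreasing in $\varphi_k$. It increases by one when $\varphi_k$ does. As a function of $\varphi_k$ it therefore equals $\lfloor\varphi_k+c\rfloor$ almost everywhere, for some $c$ depending on the other phases.

Put $Z_j=h(\varphi+p{\bf 1}_{\{1,\dots,j\}})-h(\varphi)$. Then $Z_N$ counts the $\theta_\alpha$ in $[1-p,1)$, and by rotation invariance it has the law of $Z$. Given all phases except the one with index $k=j+1$,
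\[
Z_j=\lfloor\varphi_k+c'\rfloor-\lfloor\varphi_k+c\rfloor,\qquad
Z_{j+1}=\lfloor\varphi_k+p+c'\rfloor-\lfloor\varphi_k+c\rfloor .
\]
So $Z_{j+1}$ is supported on two consecutive integers, and its mean exceeds that of $Z_j$ by $p$. Among integer variables with a given mean, one supported on two consecutive integers minimizes every convex expectation. This is Jensen's inequality for the piecewise linear interpolation of $\Psi$. Hence $\E\Psi(Z_{j+1})\le\E\Psi(Z_j+Y)$, where $Y$ is an independent Bernoulli variable of mean $p$. Averaging over $Y$ preserves convexity, and induction completes the proof.
\epf

\section{Conclusion}

For the ensembles of Theorem~\ref{main}, conditioning on a level pushes every other level outwards in the sense of (\ref{dom}). This property holds in the localized, critical and metallic regimes alike. It makes Poisson statistics the upper bound for every convex function of the number of levels in an interval, and it gives $\chi\le1\le\kappa$. In the critical hierarchy of Brownian ensembles the spacing tail lies between two exponentials.

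Three questions remain open. We have shown that the density $\nu$ is nonrandom only for the hierarchy. Whenever it is, Corollary~\ref{cor} also holds with the ensemble-averaged unfolding. We have not shown that $\kappa>1$ strictly in the hierarchy, or that the limit defining $\kappa$ exists. Finally, at the mobility edge of the three-dimensional Anderson model we obtain only the upper half of the exponential law proposed in \cite{shk}. The lower half would need a substitute for Lemma~\ref{keep} that joins gapped cubes at criticality.

\begin{thebibliography}{99}
\bibitem{azks} B. L. Altshuler, I. Kh. Zharekeshev, S. A. Kotochigova and B. I. Shklovskii, Sov. Phys. JETP {\bf 67}, 625 (1988).
\bibitem{shk} B. I. Shklovskii, B. Shapiro, B. R. Sears, P. Lambrianides and H. B. Shore, Phys. Rev. B {\bf 47}, 11487 (1993).
\bibitem{akl} A. G. Aronov, V. E. Kravtsov and I. V. Lerner, JETP Lett. {\bf 59}, 39 (1994).
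\bibitem{zk} I. Kh. Zharekeshev and B. Kramer, Phys. Rev. Lett. {\bf 79}, 717 (1997).
\bibitem{nish} S. M. Nishigaki, Phys. Rev. E {\bf 59}, 2853 (1999).
\bibitem{ss} S. Sadhukhan and P. Shukla, {\it Criticality in Brownian ensembles}, arXiv:1609.07298.
\bibitem{jhk} S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler and L. Vidmar, arXiv:2506.11675.
\bibitem{minami} N. Minami, Commun. Math. Phys. {\bf 177}, 709 (1996).
\bibitem{lsy} B. Landon, P. Sosoe and H.-T. Yau, Adv. Math. {\bf 346}, 1137 (2019).
\bibitem{weak} {\it Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{wegner} F. Wegner, Z. Phys. B {\bf 44}, 9 (1981).
\bibitem{cgk} J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. {\bf 135}, 201 (2009).
\bibitem{hm} P. D. Hislop and P. M\"uller, Proc. Amer. Math. Soc. {\bf 136}, 2887 (2008).
\bibitem{for} Y. V. Fyodorov, A. Ossipov and A. Rodriguez, J. Stat. Mech. L12001 (2009).
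\bibitem{duc} R. Ducatez, {\it Random centers of localization for random operators}, arXiv:2406.07035.
\bibitem{goldman} A. Goldman, Ann. Appl. Probab. {\bf 20}, 90 (2010).
\bibitem{dlu} F. Daly, C. Lef\`evre and S. Utev, Adv. Appl. Probab. {\bf 44}, 343 (2012).
\bibitem{lp} G. Last and M. Penrose, {\it Lectures on the Poisson Process} (Cambridge University Press, 2017), Chapter 9.
\bibitem{aw} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields {\bf 163}, 61 (2015).
\bibitem{ces} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Commun. Math. Phys. {\bf 388}, 1005 (2021).
\bibitem{vsw} P. von Soosten and S. Warzel, {\it The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion}, arXiv:1705.00923.
\bibitem{aenss} M. Aizenman, A. Elgart, S. Naboko, J. H. Schenker and G. Stolz, Invent. Math. {\bf 163}, 343 (2006).
\bibitem{cc} J. T. Chalker and P. D. Coddington, J. Phys. C {\bf 21}, 2665 (1988).
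\end{thebibliography}

\end{document}
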